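\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{defn}{Definition}
\newenvironment{proof}{\medskip {\noindent\bf Proof:}}{$\parallel$ \medskip}
\newenvironment{rema}{{\noindent\bf Remark:}}{$\parallel$ \smallskip}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Exact and Efficient Median Confidence Regions\\ with Truncated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the nonparametric truncation model, $X_1,\ldots,X_n$ are independent and $X_i$ has an unknown continuous distribution $F$ conditioned on a known set $W_i$. We construct confidence regions (CRs) for the median of $F$. The sign statistic, on which the theory for complete samples rests, is not a pivot in this model. We find another pivot, computed from permanents. It gives an equivariant randomized CR with coverage exactly $1-\alpha$ for every $n$, every $F$, and every family of truncation sets. Under random double truncation with overlapping windows, its expected content attains the local asymptotic minimax bound over all CRs. Censoring behaves differently: when the censoring distribution is unknown, every CR with constant coverage is trivial. Coverage of at least $1-\alpha$ remains attainable. For left-truncated and right-censored data we give an explicit nonrandomized interval with this guarantee. It equals the sign interval for complete samples and has the first-order length of the Greenwood-based interval. Under right censoring alone, its lower limit uniformly improves on that of the beta product procedure.
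\end{abstract}

\section{Introduction and Motivation}
\label{sec-intro}

In a random sample from a continuous distribution $F$, the number of observations not exceeding the median $\Delta=\inf\{x:F(x)\ge 1/2\}$ is binomial, whatever $F$ may be. This pivot gives Thompson's interval \cite{Tho36} and, after randomization, confidence regions (CRs) of any prescribed coverage. Pe\~na and Kim \cite{PK} showed that all CRs equivariant under monotone transformations are built on it, and they found those of smallest expected Lebesgue measure. They proposed truncated and censored data as settings for extending the theory. In those settings the binomial pivot is lost, since the chance of observing a value below $\Delta$ depends on unknown features of the model.

Truncation occurs when a unit is seen only if its value falls in a window. A quasar is catalogued only if its brightness lies between two detection limits \cite{EP}. An incubation time is recorded only if the disease appears during the study. Conditioning on the windows leads to the {\em truncation model}
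\begin{equation}
\label{TM}
X_1,\ldots,X_n \ \mbox{independent},\qquad X_i\sim F(\cdot\mid W_i).
\end{equation}
Here $F$ is an unknown continuous distribution on an interval $\X\subset\Re$, and the $W_i\subset\X$ are known Borel sets with $F(W_i)>0$. We use $F$ for both the measure and its distribution function. Half-lines correspond to left or right truncation and intervals to double truncation. It may happen that every window covers only a small part of $\X$.

\begin{defn}
A random set $\Gamma$, depending on the data and possibly on independent randomizers, is a $100(1-\alpha)\%$ CR if $P\{\Delta\in\Gamma\}\ge1-\alpha$ throughout the model. It is {\em exact} if equality holds throughout the model.
\end{defn}

As in \cite{PK}, a CR is judged by its expected content. With $\nu$ denoting Lebesgue measure, this is (cf.\ \cite{Pratt})
\begin{equation}
\label{pratt}
E\,\nu(\Gamma)=\int P\{\theta\in\Gamma\}\,d\theta .
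\end{equation}

Our main result is that the truncation model admits an exact CR which, under double truncation, is asymptotically as small as any CR can be. The construction first splices a few truncated observations into untruncated ones. To test a value $\theta$, we then mix $m$ of these into the remaining data, a random number $K$ of them from below $\theta$ and the others from above. Given the pooled values,
$$P\{K=k\mid\mbox{pooled values}\}\ \propto\ \per_k\cdot\left[\frac{1-F(\theta)}{F(\theta)}\right]^k ,$$
where $\per_k$ is the permanent of an observed matrix of zeros and ones. Nothing about $F$ remains here except $F(\theta)$.

Section \ref{sec-exact} develops this CR, and section \ref{sec-opt} proves its optimality. Section \ref{sec-cens} shows that unknown censoring rules out useful exact CRs. It then gives an interval with guaranteed coverage for data that are both left-truncated and right-censored. Section \ref{sec-review} reviews existing methods and makes a finite-sample comparison with the closest of them. Section \ref{sec-conc} concludes. Throughout, $\Phi$ is the standard normal distribution function, $z_\beta=\Phi^{-1}(1-\beta)$, and $\alpha\in(0,1)$.

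\section{Development of Exact CRs}
\label{sec-exact}

\subsection{Recovering Untruncated Observations}

The following {\em scan} reads pairs $(W,X)$ one at a time. It keeps a register, which is either empty or holds a pair $(D,Z)$ with $Z\in D$. If the register is empty, the new pair is placed in it. Otherwise:
\begin{itemize}
\item[(a)] if $X\in D$, the register becomes $(D\cup W,Z)$ and $X$ is discarded;
\item[(b)] if $X\notin D$ and $Z\in W$, it becomes $(D\cup W,X)$ and $Z$ is discarded;
\item[(c)] in the remaining case, called a failure, both values are discarded and the register is emptied.
\end{itemize}
Whenever the set in the register equals $\X$, its value is output and the register is emptied. A value left in the register at the end is discarded. The {\em record} of the scan lists the windows, the failures, and the discarded values. It does not distinguish (a) from (b). The record determines the number $N$ of outputs.

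\begin{lemm}
\label{lem-scan}
Given the record, the outputs are independent with distribution $F$.
\end{lemm}

\begin{proof}
We show by induction that, given the record so far, the outputs and the register value are independent, with distributions $F$ and $F(\cdot\mid D)$, respectively. Suppose that $Z\sim F(\cdot\mid D)$ meets an independent $X\sim F(\cdot\mid W)$. On the event that (a) or (b) occurs, the kept value $x$ and the discarded value $y$ have the joint law
$$\frac{[I\{x\in D\}+I\{x\in W\setminus D\}]\,I\{y\in D\cap W\}}{F(D)F(W)}\,F(dx)F(dy).$$
This is a product measure, so given $y$ the kept value has distribution $F(\cdot\mid D\cup W)$. A failure or a final discard reveals only values that are independent of the earlier outputs. A value output when $D=\X$ has distribution $F$.
\end{proof}

\subsection{An Exact Pivot}

The sign statistic of the outputs is a pivot, but a scan may waste most of the information. We therefore scan only the first $b=\lfloor n^{3/4}\rfloor$ pairs, obtaining outputs $Z_1,\ldots,Z_N$. The other $n-b$ pairs form the {\em main sample}. Let $\mathfrak{B}$ be the binomial$(N,1/2)$ distribution function, and put
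$$m=\lfloor N/4\rfloor,\qquad \delta=\mathfrak{B}(m-1).$$
Given the data, draw $K$ uniformly from $\{0,\ldots,m\}$ and $U$ uniformly from $(0,1)$, independently.

For $\theta\in\X$, let $A=\X\cap(-\infty,\theta]$ and $B=\X\setminus A$, and let $J$ count the outputs in $A$. If $J<m$ or $J>N-m$, set
$$T(\theta)=(1-U)\,\mathfrak{B}(J-1)+U\,\mathfrak{B}(J).$$
In the remaining {\em central case}, pool the main sample with the first $K$ outputs in $A$ and the first $m-K$ outputs in $B$. We call these $m$ values {\em auxiliary}. Let $\mathbf{x}$ be the vector of order statistics of the pool.

For $0\le k\le m$, form a square matrix with one column for each pooled value. Its rows correspond to $W_{b+1},\ldots,W_n$, to $k$ copies of $A$, and to $m-k$ copies of $B$. An entry is one if the value lies in the set, and zero otherwise. Let $\per_k$ be its permanent, that is, the number of ways of matching the values to sets containing them. Note that $\per_K\ge1$. Define
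\begin{equation}
\label{pivot}
T'=\frac{\sum_{k>K}\per_k+U\,\per_K}{\sum_{k=0}^m\per_k},\qquad T(\theta)=\delta+(1-2\delta)T'.
\end{equation}
The proposed CR is
$$\Gamma^*=\{\theta\in\X:\ \alpha/2<T(\theta)\le1-\alpha/2\}.$$

\begin{theo}
\label{thm-exact}
For every $n$, all windows, and every $F$ in model (\ref{TM}), $T(\Delta)$ is uniform on $(0,1)$. Hence $P\{\Delta\in\Gamma^*\}=1-\alpha$.
\end{theo}

\begin{proof}
Fix $\theta$ with $0<F(\theta)<1$. Condition on the record and on which outputs lie in $A$, and suppose that the central case holds. By Lemma \ref{lem-scan}, given $K=k$ the auxiliary values are $k$ draws from $F(\cdot\mid A)$ and $m-k$ draws from $F(\cdot\mid B)$. They are independent of each other and of the main sample. With respect to the product of $n-b+m$ copies of $F$, the density of $\mathbf{x}$ on the set of ordered vectors is therefore
$$\frac{\per_k}{F(A)^kF(B)^{m-k}\prod_{i>b}F(W_i)}.$$
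Since $K$ is uniform, Bayes' formula gives
\begin{equation}
\label{post}
P\{K=k\mid\mathbf{x}\}\propto\per_k\,\psi^{-k},\qquad \psi=\frac{F(\theta)}{1-F(\theta)}.
\end{equation}
At $\theta=\Delta$ we have $\psi=1$, so $T'$ is a randomized probability integral transform. Thus $T(\Delta)$ is uniform on $(\delta,1-\delta)$ in the central case. Given the record, $J$ is binomial$(N,1/2)$, so that case has probability $1-2\delta$. The cases $J<m$ and $J>N-m$ each have probability $\delta$, and in them $T(\Delta)$ is uniform on $(0,\delta)$ and on $(1-\delta,1)$, respectively.
\end{proof}

\begin{rema}
$T(\theta)$ depends on $\theta$ only through the set of observations not exceeding it. So $\Gamma^*$ is a union of cells $[X_{(j)},X_{(j+1)})$, like the regions of \cite{PK}, with the indices $j$ chosen by the data. It is equivariant when an increasing homeomorphism is applied to the values and the windows together.
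\end{rema}

\subsection{Implementation Aspects}

The permanents need not be evaluated exactly. The randomized algorithm of \cite{JSV} approximates them to relative error $\epsilon$ in polynomial time, which changes $T(\theta)$ by $O(\epsilon)$. Alternatively, at $\theta=\Delta$ the actual assignment of values to rows is, given $\mathbf{x}$, uniform over all pairs $(k,\mbox{matching})$. The Markov chain method of Besag and Clifford \cite{BC} therefore gives a Monte Carlo version of $T'$ that is exactly uniform for any run length. The next section concerns (\ref{pivot}) itself.

\section{Optimal Content under Double Truncation}
\label{sec-opt}

We now let the windows be independent random intervals with an unknown common law $H$. Model (\ref{TM}) holds given the windows. We assume the following.
\begin{itemize}
\item[(A1)] $\X$ is compact, $F$ is continuous and strictly increasing on $\X$, and $f=F'(\Delta)\in(0,\infty)$.
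\item[(A2)] Every point of $\X$ has a relative neighborhood $V$ with $H\{W\supset V\}>0$.
\end{itemize}
Some overlap condition such as (A2) is needed for $F$ to be identified. For $g\in L^2(F)$, call $E_F(g\mid X\le\Delta)-E_F(g\mid X>\Delta)$ the {\em contrast} of $g$. Put
$$\En(g)=\int\Var_F(g\mid W)\,H(dW),\qquad \Inf=\inf\{\En(g):\ g\mbox{ has contrast }1\}.$$
This is the efficient information for $\log\psi$ at $\theta=\Delta$. Let $\mathfrak{N}_n(M)$ be the set of distributions $\tilde F\ll F$ with $|\log d\tilde F/dF|\le M/\sqrt n$.

\begin{theo}
\label{thm-opt}
Under (A1) and (A2), $0<\Inf\le1/4$. With $\kappa=z_{\alpha/2}/(2f\sqrt{\Inf})$, the following hold.
\begin{itemize}
\item[(i)] For every $M\ge0$, $\sqrt n\,E_{\tilde F}\,\nu(\Gamma^*)\to\kappa$ uniformly over $\tilde F\in\mathfrak{N}_n(M)$.
\item[(ii)] Every sequence $\Gamma_n$ of $100(1-\alpha)\%$ CRs, exact or not, satisfies
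$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{\tilde F\in\mathfrak{N}_n(M)}\sqrt n\,E_{\tilde F}\,\nu(\Gamma_n)\ge\kappa.$$
\end{itemize}
\end{theo}

Without truncation, $\Inf=1/4$ and $\kappa=z_{\alpha/2}/f$, the constant of the sign interval. The proof avoids estimating permanents. It compares $T'$ with pivots that condition on more and are easier to analyze. We begin with three preliminary facts. Below, $F_n$ is any sequence with $F_n\in\mathfrak{N}_n(M)$, and $c,C$ are positive constants not depending on $n$ or $\theta$.

First, by compactness $\X$ has a minimal finite cover by relatively open intervals $V_1,\ldots,V_r$ as in (A2). Order them from left to right. The cycles of a scan, from one empty register to the next, are independent and identically distributed. A cycle has ended once it has met windows containing each $V_j$, so its length has geometric tails. If its successive windows contain $V_1,V_2,\ldots$, its $j$th step avoids failure with probability at least $F_n(V_{j-1}\cap V_j)$. Hence a cycle produces an output with probability bounded away from zero. Chebyshev's inequality gives
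\begin{equation}
\label{yield}
P\{\mbox{a scan of $l$ pairs has fewer than $cl$ outputs}\}\le C/l.
\end{equation}

Second, choose nested finite partitions $\mathcal{P}_1,\mathcal{P}_2,\ldots$ of $\X$ into at least two intervals, with mesh tending to zero. Take $\Delta$ to be interior to a cell of each, and take any two adjacent cells to lie in a common $V_j$. Let $W^\ell$ be the union of the cells of $\mathcal{P}_\ell$ contained in $W$, and put
$$\En_\ell(g)=\int\frac{1}{2F(W)^2}\iint_{W^\ell\times W^\ell}[g(x)-g(y)]^2F(dx)F(dy)\,H(dW).$$
Then
\begin{equation}
\label{forms}
\En_\ell(g)\uparrow\En(g)\qquad\mbox{and}\qquad\En_1(g)\ge c\,\Var_F(g).
\end{equation}
The first relation is monotone convergence. The second holds because $\En_1(g)$ bounds a multiple of the variance within each cell and of the squared difference between adjacent cell means. Contrast 1 forces $\Var_F(g)\ge1/4$, so $\Inf>0$. The choice $g(x)=I\{x\le\Delta\}$ gives $\Inf\le1/4$.

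Third, clipping $g$ at $\pm a$ does not increase $\En(g)$, so bounded functions suffice in the definition of $\Inf$. Let $g$ be bounded with contrast 1, and let $dF_{n,h}\propto e^{hg/\sqrt n}dF_n$. By Taylor expansion, the log likelihood ratio of $F_{n,h}$ to $F_n$ is
\begin{equation}
\label{lan}
\frac{h}{\sqrt n}\sum_{i=1}^n[g(X_i)-E_{F_n}(g\mid W_i)]-\frac{h^2}{2}\En(g)+o_P(1),
\end{equation}
uniformly for bounded $h$. The sum divided by $\sqrt n$ tends in law to $N(0,\En(g))$. Also, for $\theta_n\to\Delta$, passing from $F_n$ to $F_{n,h}$ adds $[h+o(1)]/\sqrt n$ to the log odds at $\theta_n$.

In the next lemma we condition as in the proof of Theorem \ref{thm-exact} and work in the central case. Let $\G_0$ be generated by the windows and $\mathbf{x}$. For a $\sigma$-field $\G\supset\G_0$ generated by functions of the data and $K$, put
$$\pi_k\propto\psi^kP\{K=k\mid\G\},\quad \sum_k\pi_k=1,\qquad T_\G=\sum_{k>K}\pi_k+U\pi_K .$$
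By (\ref{post}), $T_{\G_0}=T'$.

\begin{lemm}
\label{lem-cond}
If $\psi\ge1$, then $P\{T'>t\}\ge P\{T_\G>t\}$ for all $t\in(0,1)$. If $\psi\le1$, the inequality is reversed.
\end{lemm}

\begin{proof}
Define $P_*$ by $dP_*/dP\propto\psi^K$. Under $P_*$, $T_\G$ is uniform given $\G$, hence also given $\G_0$. The same is true of $T'$. There is a $\G_0$-measurable $k_0$ such that, almost surely, $T'>t$ when $K<k_0$ and $T'\le t$ when $K>k_0$. For $\psi\ge1$ it follows that
$$[I\{T'>t\}-I\{T_\G>t\}]\,[\psi^{-K}-\psi^{-k_0}]\ge0.$$
Take expectations under $P_*$. The term with $\psi^{-k_0}$ vanishes, and what remains is the assertion. For $\psi\le1$ the product is nonpositive.
\end{proof}

\begin{lemm}
\label{lem-far}
For large $n$, whenever $\epsilon=|F_n(\theta)-1/2|\ge C/\sqrt n$,
$$P_{F_n}\{\theta\in\Gamma^*\}\le e^{-cn\epsilon^2}+C/(b\epsilon).$$
\end{lemm}

\begin{proof}
By symmetry, let $F_n(\theta)>1/2$. By (\ref{yield}) we may assume $N\ge cb$, so that $\delta<\alpha/4$ for large $n$. Then $\theta\in\Gamma^*$ requires the central case and $T'\le t$, where $t=1-\alpha/2+\delta<1-\alpha/4$.

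Scan the main sample as well, obtaining $N'$ outputs, of which $J'$ lie in $A$. Let $\G$ be generated by the record of this scan and by the unordered pool of its outputs and the auxiliary values. Then $\G\supset\G_0$. This pool has $L=J'+K$ values in $A$, and given $L$ it carries no further information about $K$. By Lemma \ref{lem-scan}, $J'$ is binomial$(N',1/2+\epsilon)$ given the record. So $\pi_k\propto\binom{N'}{L-k}$, and
$$1-T_\G\le\sum_{i=J'}^{L}\binom{N'}{i}\Big/\sum_{i=L-m}^{L}\binom{N'}{i}.$$
Let $j=\lceil\epsilon^{-1}\log(4/\alpha)\rceil$, and consider the event
$$N'\ge cn,\qquad J'\ge N'(1+\epsilon)/2,\qquad K\le m-j.$$
On it, $j\le N'\epsilon/4$ if $C$ is large. For $i\ge J'$ we then have
$$\binom{N'}{i}\le\left(\frac{1-\epsilon/2}{1+\epsilon/2}\right)^j\binom{N'}{i-j}\le\frac\alpha4\binom{N'}{i-j},$$
and also $i-j\ge L-m$. Hence $T_\G>t$ on this event. By (\ref{yield}) and Hoeffding's inequality, its complement has probability at most $C/n+e^{-cn\epsilon^2/2}+j/(m+1)$. Lemma \ref{lem-cond} completes the proof.
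\end{proof}

\begin{lemm}
\label{lem-near}
Let $\theta_n\to\Delta$, and suppose that the odds $\psi_n$ of $F_n$ at $\theta_n$ satisfy $\sqrt n\log\psi_n\to\eta\ne0$. Under $F_n$, $\Phi^{-1}(T(\theta_n))$ tends in law to $N(\eta\sqrt{\Inf},1)$.
\end{lemm}

\begin{proof}
We take $\eta>0$, the other case being symmetric. Fix $t\in(0,1)$. For bounded $g$ with contrast 1, there are $h_n\to-\eta$ such that $F_{n,h_n}$ has median $\theta_n$. Under that distribution $T(\theta_n)$ is uniform. The Neyman--Pearson lemma and (\ref{lan}), followed by minimization over $g$, give
\begin{equation}
\label{envelope}
\limsup P_{F_n}\{T(\theta_n)>t\}\le\Phi(\eta\sqrt{\Inf}-\Phi^{-1}(t)).
\end{equation}

We turn to the reverse inequality. With probability tending to one, the central case holds and $cb\le m\le b$. Also $|T(\theta_n)-T'|\le\delta\to0$ on this event. So it suffices to study $T'$ along any sequence of such $m$.

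Fix $\ell$, and split the cell of $\mathcal{P}_\ell$ containing $\Delta$ at $\theta_n$. This gives cells $C_1,\ldots,C_d$ whose $F_n$-masses are bounded away from zero. Reveal the windows, the indices $i>b$ with $X_i\notin W_i^\ell$, and the corresponding $X_i$. Given this information, the other main observations are independent with laws $F_n(\cdot\mid W_i^\ell)$. Pool them with the auxiliary values, and let $\mathbf{S}\in\mathbb{Z}^{d-1}$ be the counts of this pool in $C_1,\ldots,C_{d-1}$. The sets $W_i^\ell$, $A$, and $B$ are unions of cells. Hence, given $\mathbf{S}$, the unordered pool carries no further information about $K$.

Given also $K=k$, $\mathbf{S}$ is a sum of independent bounded lattice vectors. Its mean has the form $\mu_n+kv_n$, where $v_n$ has coordinates $F_n(C_j\mid A)-F_n(C_j\mid B)$ and tends to a limit $v\neq0$. Since $m=o(n)$, its covariance matrix divided by $n$ converges in probability, uniformly in $k$, to a matrix $\Sigma$. Identify a vector $g$ with a step function on the limiting cells that vanishes on the last cell. Then $v^{\top}g$ is the contrast of $g$, and
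\begin{equation}
\label{sigma}
g^{\top}\Sigma g=\int\frac{F(W^\ell)}{F(W)}\Var_F(g\mid W^\ell)\,H(dW)\ge\En_\ell(g),
\end{equation}
where an empty $W^\ell$ contributes zero. By (\ref{forms}), $\Sigma$ is positive definite.

With probability tending to one, each pair of adjacent cells is covered by the sets $W_i^\ell$ of at least $cn$ unrevealed observations. With $u_d=0$, the characteristic function of $\mathbf{S}$ at $u\in[-\pi,\pi]^{d-1}$ then has modulus at most
$$\exp\Big\{-cn\sum_{j<d}[1-\cos(u_j-u_{j+1})]\Big\}\le e^{-c'n|u|^2}.$$
Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. Fourier inversion and dominated convergence give, in probability,
\begin{equation}
\label{llt}
\sup_{k,\mathbf{s}}\left|n^{(d-1)/2}P\{\mathbf{S}=\mathbf{s}\mid K=k\}-\phi_\Sigma\left(\frac{\mathbf{s}-\mu_n-kv_n}{\sqrt n}\right)\right|\to0.
\end{equation}

Fix $a>0$ and divide the nonnegative integers into consecutive blocks of length $\lceil a\sqrt n\rceil$. Let $\G$ be generated by the revealed information, the unordered pool just formed, and the block containing $K$. Put
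$$\tau^{-2}=v^{\top}\Sigma^{-1}v,\qquad \zeta_n=\tau v^{\top}\Sigma^{-1}(\mathbf{S}-\mu_n-Kv_n)/\sqrt n .$$
Because $m/\sqrt n\to\infty$, the relative position of $K$ in its block and $\zeta_n$ converge jointly to independent variables $\omega\sim U(0,1)$ and $\zeta\sim N(0,1)$. By (\ref{llt}), uniformly over $k=K+y\sqrt n$ in the block,
$$\pi_k/\pi_K=\exp\{(\eta+\zeta_n/\tau)y-y^2/(2\tau^2)\}+o_P(1).$$
So $T_\G$ tends in law to the mass of $(0,\infty)$ under the $N(\eta\tau^2+\zeta\tau,\tau^2)$ distribution conditioned on $[-a\omega,a(1-\omega)]$. As $a\to\infty$, this tends to $\Phi(\eta\tau+\zeta)$. Lemma \ref{lem-cond} now yields
\begin{equation}
\label{grid}
\liminf P\{T'>t\}\ge\Phi(\eta\tau-\Phi^{-1}(t)).
\end{equation}

It remains to refine the partition. Write $\tau_\ell$ for $\tau$. By the Cauchy--Schwarz inequality, $\tau_\ell^2$ is the minimum of $g^{\top}\Sigma g$ over step functions of contrast 1, and it is at most $1/4$. Let $g_\ell$ be a minimizer, recentered to have mean zero. By (\ref{forms}) and (\ref{sigma}), the $g_\ell$ are bounded in $L^2(F)$. A subsequence therefore converges weakly to some $g$, which has contrast 1. Each $\En_j$ is convex and, by Fatou's lemma, lower semicontinuous. It is thus weakly lower semicontinuous. Along the subsequence,
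$$\liminf_\ell\tau_\ell^2\ge\liminf_\ell\En_j(g_\ell)\ge\En_j(g)\quad\mbox{for every }j.$$
So $\sup_\ell\tau_\ell^2\ge\En(g)\ge\Inf$, and (\ref{grid}) matches (\ref{envelope}).
\end{proof}

We can now establish Theorem \ref{thm-opt}.

\begin{proof}
For (i), pass to a subsequence along which $\sqrt n[F_n(\Delta)-1/2]$ has a limit $\rho$. In (\ref{pratt}), put $\theta=\Delta+u/\sqrt n$. Lemma \ref{lem-near} applies with $\eta=4(fu+\rho)$ for all but one $u$. So, with $\zeta\sim N(0,1)$,
$$P\{\theta\in\Gamma^*\}\to P\{|\zeta+4(fu+\rho)\sqrt{\Inf}|\le z_{\alpha/2}\}.$$
The right side integrates over $u$ to $\kappa$. By (A1), $|F_n(\theta)-1/2|\ge c|u|/\sqrt n$ on $\X$ once $|u|$ exceeds a large constant $a$. By Lemma \ref{lem-far}, those $u$ contribute at most
$$\int_{|u|>a}e^{-cu^2}du+O(\sqrt n\log n/b)$$
to $\sqrt n\,E\nu(\Gamma^*)$. Letting $n\to\infty$ and then $a\to\infty$ proves (i).

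For (ii), take $F_n=F$, a bounded $g$ with contrast 1, and $a>a_0>0$. Let $\beta_n(h,u)$ be the probability under $F_{n,h}$ that $\Delta+u/\sqrt n\in\Gamma_n$. This point is the median of $F_{n,h_n}$ for some $h_n\to-4fu$. By (\ref{lan}), every subsequential limit of $1-\beta_n(\cdot,u)$ is the power function of a test based on one $N(h,1/\En(g))$ observation \cite[Theorem 15.1]{vdV}. That test has level $\alpha$ at $h=-4fu$. Against the uniform mixture on $|h+4fu|\le a_0$, the symmetric two-sided test is most powerful. Hence
$$\liminf\int_{|h+4fu|\le a_0}\beta_n(h,u)\,dh\ge\gamma(a_0)\equiv\int_{-a_0}^{a_0}P\{|\zeta+h\sqrt{\En(g)}|\le z_{\alpha/2}\}\,dh.$$
Integrate over $|4fu|\le a-a_0$. Fatou's lemma and (\ref{pratt}) give
$$\liminf\frac1{2a}\int_{-a}^a\sqrt n\,E_{F_{n,h}}\nu(\Gamma_n)\,dh\ge\frac{(a-a_0)\gamma(a_0)}{4fa}.$$
Let $a\to\infty$ and then $a_0\to\infty$. The bound becomes $z_{\alpha/2}/(2f\sqrt{\En(g)})$. Minimizing $\En(g)$ finishes the proof.
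\end{proof}

\section{CRs with Censored Data}
\label{sec-cens}

Let $F$ now be a continuous life distribution on $(0,\infty)$, with $S=1-F$ and $\Lambda=-\log S$. Subject $i$ enters at time $L_i\ge0$ and is censored at time $C_i>L_i$. Given all these times, the $X_i$ are independent with laws $F(\cdot\mid X>L_i)$. We observe $L_i$, $\min(X_i,C_i)$, and $I\{X_i\le C_i\}$. Unlike a truncation limit, $C_i$ is not seen when the subject dies first.

\subsection{Exact CRs Are Trivial}

\begin{theo}
\label{thm-imp}
Let all $L_i=0$, and let the $C_i$ be independent with a common unknown law $G$. If $P_{F,G}\{\Delta\in\Gamma\}=1-\alpha$ for all $F$ and $G$, then $P_{F,G}\{t\in\Gamma\}=1-\alpha$ for all $t>0$, $F$, and $G$.
\end{theo}

\begin{proof}
By continuity in total variation, we may take $F$ strictly increasing. We may also take $G$ finitely supported. Indeed, replacing $G$ by the empirical law of $l$ draws from $G$, and averaging over the draws, changes the probability by at most $n^2/l$.

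Choose $0=t_0<\cdots<t_q=t$, with $q>n$, to include the support points of $G$ below $t$. Put
$$u_j=P\{X>t_{j-1},C\ge t_j\},\qquad v_j=P\{X>t_j,C\ge t_j\},$$
so that $S(t)=\prod_jv_j/u_j$. One observation is a mixture of $2q$ types. Death in $(t_{j-1},t_j]$ has weight $u_j-v_j$, censoring at $t_j$ has weight $v_j-u_{j+1}$ for $j<q$, and observed survival to $t$ has weight $v_q$. Hold the law within each type fixed. For the last type, use any law of $C$ on $[t,\infty)$ if $v_q=0$. Every positive weight vector then arises from some pair $(F,G)$.

Consequently $P\{t\in\Gamma\}-(1-\alpha)u_1^n$ is a homogeneous polynomial of degree $n$ in $(u,v)$. It vanishes on the part of the cone $u_1>v_1>\cdots>u_q>v_q>0$ where $2\prod v_j=\prod u_j$. Eliminating $v_q$ gives a Laurent polynomial that vanishes on an open set, so its coefficients are zero. Two distinct monomials merge under this elimination only if their ratio is a nonzero integer power of $\prod_ju_j/v_j$. This is impossible for monomials of degree $n<q$. So the original polynomial is zero.
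\end{proof}

\subsection{An Interval with Guaranteed Coverage}

We therefore ask only for coverage of at least $1-\alpha$. Let
$$Y(u)=\#\{i:\ L_i<u\le\min(X_i,C_i)\}$$
be the number at risk. For a time $t$, let $\mathbf{y}=(y_1,\ldots,y_d)$ list the values of $Y$ at the observed deaths in $(0,t]$, in time order. Let $R$ be the minimum over $u\in(0,t]$ of the number of subjects who are at risk at $u$ and do not die at $u$.

Fix $s\in(0,1)$. For a list $\mathbf{y}$ whose entries are all at least an integer $r\ge0$, define
\begin{equation}
\label{Psi}
w(k)=s^k\prod_j(y_j+k),\qquad \Psi(\mathbf{y};r)=\sum_{k=0}^\infty w(k)\Big/\sum_{k=-r}^\infty w(k).
\end{equation}
This is a rational function of $s$. Let $\mathbf{y}^{[e]}=(y_1,\ldots,y_{e-1},y_{e+1}+1,\ldots,y_d+1)$. This is the list we would have seen had the $e$th victim stayed at risk until $t$. With $y_*=\min_jy_j$, put
$$p_L(t,s)=\Psi(\mathbf{y};R),\qquad p_U(t,s)=1-\min_{1\le e\le d}\Psi(\mathbf{y}^{[e]};y_*),$$
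and set $p_U=1$ when $d=0$. The proposed CR is
$$\Gamma^{**}=\{t>0:\ p_L(t,1/2)>\alpha/2,\ p_U(t,1/2)>\alpha/2\}.$$

\begin{theo}
\label{thm-ltrc}
For every $n$, all entry and censoring times, every continuous $F$, and every $t$ with $0<S(t)<1$,
$$P\{p_L(t,S(t))\le\alpha\}\le\alpha\qquad\mbox{and}\qquad P\{p_U(t,S(t))\le\alpha\}\le\alpha.$$
The set $\Gamma^{**}$ is an interval and is a $100(1-\alpha)\%$ CR.
\end{theo}

For a complete sample, $w(k)\propto\binom{n+k}{d}s^k$ is a negative binomial weight. Then $p_L$ and $p_U$ are the two tails at $d$ of the binomial$(n,1-s)$ distribution, and $\Gamma^{**}$ is Thompson's interval. The proof of the theorem uses the following monotonicity.

\begin{lemm}
\label{lem-mono}
Suppose that the list $\mathbf{y}'$ of a second data set arises from $\mathbf{y}$ by lowering entries and inserting entries, and that $R'\le R$. Then $p_L'\ge p_L$ and $p_U'\le p_U$.
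\end{lemm}

\begin{proof}
Lowering $r$ cannot decrease $\Psi$. Lowering or inserting an entry, with all entries kept at least $r$, multiplies $w(k)$ by a nonnegative nondecreasing function of $k\ge-r$. So these operations cannot decrease $\Psi$ either. This settles $p_L$.

For $p_U$ we may assume $d\ge1$, and we have $y_*'\le y_*$. If position $e'$ of $\mathbf{y}'$ comes from position $e$ of $\mathbf{y}$, then $(\mathbf{y}')^{[e']}$ arises from $\mathbf{y}^{[e]}$ by these operations. If $e'$ is an inserted position, it arises in this way from $\mathbf{y}^{[1]}$.
\end{proof}

We turn to the proof of Theorem \ref{thm-ltrc}.

\begin{proof}
Fix the entry and censoring times, let $s=S(t)$, and consider all processes on $(0,t]$. For an integer $k$, let $P_k$ be the law under which deaths occur with intensity $(Y+k)^+d\Lambda$, each victim being uniform on the risk set. If a death is called for when nobody is at risk, the outcome is a special symbol $\dagger$. The true law is $P_0$. Under $P_k$ there are no deaths if $k\le-n$, the outcome $\dagger$ is impossible if $k\le0$, and $P_k\{\dagger\}\to1$ as $k\to\infty$.

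{\em A coupling.} We construct a joint law $Q_k$ for $x\sim P_k$ and $x'\sim P_{k+1}$, with numbers at risk $Y$ and $Y'$. The pair moves between two states, starting in the first.
\begin{itemize}
\item In the {\em level} state the risk sets coincide. Common deaths, with the same victim, have intensity $(Y+k)^+d\Lambda$. {\em Extra} deaths affect only $x'$ and have intensity $I\{Y+k\ge0\}d\Lambda$. The victim of an extra death is marked, and the pair enters the split state.
\item In the {\em split} state the risk set of $x$ is that of $x'$ together with the marked subject. Thus $Y+k=Y'+k+1$. There are only common deaths, with intensity $(Y+k)^+d\Lambda$. The victim in $x'$ is uniform on its risk set. With probability $1-1/Y$ it is also the victim in $x$. Otherwise the marked subject dies in $x$, and the mark passes to the victim in $x'$. The pair returns to the level state when the marked subject is censored.
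\end{itemize}
If $x'$ reaches $\dagger$, then $x$ continues alone. Both marginals have the required intensities and uniform victims. If $x'\ne\dagger$, then $x\ne\dagger$, every death time of $x$ is a death time of $x'$, and $Y'\le Y$. So Lemma \ref{lem-mono} applies.

{\em The bound for $p_L$.} Let $\mathcal{A}=\{x\ne\dagger:\ p_L\le\alpha\}$ and $\partial=\{x\in\mathcal{A},\,x'\notin\mathcal{A}\}$. By Lemma \ref{lem-mono}, $Q_k(\partial)=P_k(\mathcal{A})-P_{k+1}(\mathcal{A})$. Hence
$$\sum_{k\ge0}Q_k(\partial)=P_0(\mathcal{A}),\qquad\sum_{k\in\mathbb{Z}}Q_k(\partial)\le1.$$
On $\partial$ the outcome $x$ has $R\ge1$, so $x'\ne\dagger$. If also $k\ge-R$, then $Y+k\ge0$ at all times. The only part of the coupling that then depends on $k$ is the intensity $Y+k$ of common deaths. So on $\partial\cap\{k\ge-R\}$,
$$\frac{dQ_k}{dQ_0}=e^{-k\Lambda(t)}\prod_j\frac{y_j+k}{y_j}=\frac{w(k)}{w(0)},$$
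with $w$ computed from $x$. Since $\Psi(\mathbf{y};R)\le\alpha$ on $\partial$,
$$P_0(\mathcal{A})=\int_\partial\sum_{k\ge0}\frac{w(k)}{w(0)}\,dQ_0\le\alpha\int_\partial\sum_{k\ge-R}\frac{w(k)}{w(0)}\,dQ_0\le\alpha\sum_kQ_k(\partial)\le\alpha.$$

{\em The bound for $p_U$.} Now let $\mathcal{A}=\{p_U\le\alpha\}\cup\{\dagger\}$, and put
$$\beta_k=P_{k+1}(\mathcal{A})-P_k(\mathcal{A})=Q_k\{x\notin\mathcal{A},\,x'\in\mathcal{A}\}.$$
Then $\sum_{k<0}\beta_k=P_0(\mathcal{A})$ and $\sum_{k\ge0}\beta_k=1-P_0(\mathcal{A})$.

Suppose $x'\ne\dagger$, and let $\tau_1<\cdots<\tau_q$ be the times of the extra deaths. Let $x_i$ have the death times and numbers at risk of $x$ before $\tau_i$, and those of $x'$ from $\tau_i$ on. Thus $x_1=x'$, and we put $x_{q+1}=x$. By Lemma \ref{lem-mono}, $x_{i+1}\in\mathcal{A}$ implies $x_i\in\mathcal{A}$. Call $\tau_i$ {\em pivotal} if $x_i\in\mathcal{A}$ and $x_{i+1}\notin\mathcal{A}$. The number of pivotal times equals $I\{x\notin\mathcal{A},\,x'\in\mathcal{A}\}$.

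To each $\tau_i$ attach a partial history $\omega$ with three parts: the coupled history through $\tau_i$, the history of $x'$ after $\tau_i$, and the moves of the mark in the split state that begins at $\tau_i$. This determines $x_i$. It also determines $x_{i+1}$, which agrees with $x'$ once that split state has ended. So $\omega$ determines whether $\tau_i$ is pivotal.

Consider the measure that gives each set of partial histories the expected number, under $Q_k$ and on $\{x'\ne\dagger\}$, of extra deaths whose $\omega$ lies in the set. Let $\mathbf{y}$ be the list of $x_i$, and let $e$ be the position of $\tau_i$ in it. In both states of the coupling the total event intensity is $(Y'+k+1)^+d\Lambda$. The probabilities for victims and marks do not involve $k$. So, with respect to a measure $\mu$ that is free of $k$, the density is
$$D_k(\omega)=\iota_k\prod_{j<e}(y_j+k)^+\prod_{j>e}(y_j+1+k)^+\exp\left\{-\int_0^t(Y'+k+1)^+d\Lambda\right\}.$$
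Here $\iota_k$ indicates that $Y+k\ge0$ at each of $\tau_1,\ldots,\tau_i$. Let $w$ be the weight (\ref{Psi}) of the list $\mathbf{y}^{[e]}$, and let $\gamma(\omega)=\exp\{-\int_0^t(Y'+1)d\Lambda\}$. Then
$$D_k=\gamma\,w(k)\quad(k\ge0),\qquad D_k\le\gamma\,w(k)\,I\{k\ge-y_*\}\quad(k<0).$$
On the set $\Omega$ of pivotal partial histories we have $x_i\in\mathcal{A}$, so $1-\Psi(\mathbf{y}^{[e]};y_*)\le\alpha$. It follows that on $\Omega$,
$$(1-\alpha)\sum_{k<0}D_k\le\alpha\sum_{k\ge0}D_k.$$
Moreover $\int_\Omega D_k\,d\mu\le\beta_k$, with equality for $k<0$ because $\dagger$ is then impossible. Integrating gives $(1-\alpha)P_0(\mathcal{A})\le\alpha[1-P_0(\mathcal{A})]$, that is, $P_0(\mathcal{A})\le\alpha$.

Finally, Lemma \ref{lem-mono} shows that $p_L(t,1/2)$ is nondecreasing in $t$ and $p_U(t,1/2)$ is nonincreasing. So $\Gamma^{**}$ is an interval. Its coverage follows from the two bounds at $t=\Delta$ and level $\alpha/2$.
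\end{proof}

\subsection{Length of the Interval}

Let $\hat\Lambda(t)=\sum_j1/y_j$ be the Nelson--Aalen estimator.

\begin{theo}
\label{thm-len}
Let the pairs $(L_i,C_i)$ be independent and identically distributed, and let $F$ be absolutely continuous with $f=F'(\Delta)\in(0,\infty)$. Suppose that $\bar y(u)=EY(u)/n$ is bounded away from zero on $(0,t_0]$ for some $t_0>\Delta$. With $\sigma^2=\int_0^\Delta d\Lambda/\bar y$, the endpoints of $\Gamma^{**}$ are
$$\Delta-\frac{\hat\Lambda(\Delta)-\log2}{2f}\pm\frac{z_{\alpha/2}\,\sigma}{2f\sqrt n}+o_P(n^{-1/2}).$$
\end{theo}

\begin{proof}
On $(0,t_0]$, $Y/n\to\bar y$ uniformly in probability. Also $\sqrt n(\hat\Lambda-\Lambda)$ converges weakly to a continuous Gaussian process \cite[Theorem IV.1.2]{ABGK}. Fix $u$ and take $t=\Delta+u/\sqrt n$. With probability tending to one, $R$ and all the $y_j$ exceed $cn$, and $n\sum_jy_j^{-2}\to\sigma^2$ in probability. So for $s=1/2$ and any fixed $a$, uniformly over $|k|\le a\sqrt n$,
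$$\log\frac{w(k)}{w(0)}=k[\hat\Lambda(t)-\log2]-\frac{k^2\sigma^2}{2n}+o_P(1).$$
The same expansion holds for the lists $\mathbf{y}^{[e]}$, uniformly in $e$, since their sums of reciprocals differ from $\hat\Lambda(t)$ by $O_P(1/n)$. As $\log w$ is concave, the terms with $|k|>a\sqrt n$ in (\ref{Psi}) are negligible for large $a$. Hence both $p_L(t,1/2)$ and $1-p_U(t,1/2)$ equal
$$\Phi\left(\frac{\sqrt n[\hat\Lambda(\Delta)-\log2]+2fu}{\sigma}\right)+o_P(1).$$
Monotonicity in $u$ makes this locally uniform, and inversion gives the endpoints.
\end{proof}

To first order, these are the endpoints of the usual interval based on the product-limit estimator and Greenwood's variance.

\begin{rema}
If nobody is under observation near the origin, then $R=0$ and $\Gamma^{**}$ extends down to zero. The data then cannot exclude a large mass of early deaths. In that situation one moves the origin to a fixed time at which subjects are at risk, and infers about the lifetime given survival to that time.
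\end{rema}

\section{Brief Review of Existing CRs and a Comparison}
\label{sec-review}

For complete samples, see \cite{PK} and the analysis of interval width in \cite{PaulK}. With one-sided truncation, inference usually rests on the product-limit estimator \cite{LB,TJW} and its normal limit \cite{Wood}. Median intervals are then obtained by inversion, as in \cite{BCr}. Likelihood ratio intervals are given in \cite{TG,Li}. The shifted risk sets $y_j+k$ in (\ref{Psi}) appear in that work, with $k$ a Lagrange multiplier. For double or general truncation, nonparametric maximum likelihood is developed in \cite{Turn,Vardi,GVW,EP}, and intervals are usually bootstrapped \cite{MdU}. The justification of all these methods for incomplete data is asymptotic. We know of no earlier CR for either truncation setting that is both valid at every sample size and asymptotically efficient.

Several of our devices have precedents. Efron and Petrosian \cite{EP} use the matchings compatible with the windows to test independence; see also \cite{DGH}. Geyer \cite{Geyer} estimates ratios of normalizing constants from the sample labels given pooled data. Exact simulation from conditional samples on a finite space is treated in \cite{FKT}, by coupling from the past. The counting of pivotal deaths in Theorem \ref{thm-ltrc} is modeled on Russo's formula \cite{Russo}. For the mean of bounded, completely observed variables, Gaffke's interval is now known to be both valid \cite{VT} and efficient \cite{Ming}. Our proofs do not use those results.

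The closest finite-sample method is the beta product confidence procedure of Fay, Brittain and Proschan \cite{FBP} for right-censored data; see also \cite{CH,FMG}. Its coverage was proved in \cite{FBP} for complete samples and for progressive Type II censoring, and was examined by simulation for independent censoring. At a time $t$ that is not an observed time, its lower limit for $S(t)$ inverts
$$p_B(t,s)=P\Big\{E_0/R+\sum_{j=1}^dE_j/y_j>-\log s\Big\}.$$
Here the $E_j$ are independent unit exponentials, the data are held fixed, and $E_0/0=\infty$. Our lower limit is at least as large for every sample.

\begin{theo}
\label{thm-dom}
If all $L_i=0$, then $p_L(t,s)\le p_B(t,s)$. The inequality is strict when $R\ge1$ and $R,y_d,\ldots,y_1$ are not consecutive integers.
\end{theo}

\begin{proof}
Write these numbers as $r_0<r_1<\cdots<r_d$, and let $\lambda=-\log s$. For integers $k\ge-R$, put $h(k)=P\{\sum_{i=0}^dE_i/(r_i+k)>\lambda\}$. Then $h(k)-h(k+1)$ is a probability mass function on $k\ge-R$, and it gives mass $p_B$ to $\{k\ge0\}$.

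Pass from $k$ to $k+1$ by raising the rates one at a time, beginning with the smallest. Raising one rate from $\rho$ to $\rho+1$, with the others equal to $\rho_j$, lowers the probability by a function of $\lambda$. Its Laplace transform at $\xi$ is
$$\frac1{(\rho+\xi)(\rho+1+\xi)}\prod_j\frac{\rho_j}{\rho_j+\xi}.$$
This function is thus $\prod_j\rho_j$ times a convolution of exponentials. Adding $k$ to all the rates multiplies that convolution by $s^k$. So there are constants $c_i>0$, free of $k$, with
$$\frac{h(k)-h(k+1)}{w(k)}=\sum_{i=0}^dc_i\prod_{j=0}^{i-1}\frac{r_j+1+k}{r_{j+1}+k}.$$
Since $r_j+1\le r_{j+1}$, this likelihood ratio is nondecreasing in $k$. It is strictly increasing if some $r_{j+1}>r_j+1$. Both assertions follow.
\end{proof}

For an illustration, suppose that among 15 subjects there is first one death and then eight censorings, leaving six at risk at $t$. Then
$$p_L(t,1/2)=\frac{32}{1280}=0.025,\qquad p_B(t,1/2)=\frac{15\cdot2^{-6}-6\cdot2^{-15}}{9}\approx0.0260.$$
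At the 95\% level, $\Gamma^{**}$ places the median above $t$ and the beta product interval does not. We claim no such domination for the other tail.

\section{Concluding Remarks}
\label{sec-conc}

The extension proposed by Pe\~na and Kim has different outcomes for the two kinds of incomplete data. Under arbitrary truncation an exact equivariant CR exists (Theorem \ref{thm-exact}), and under double truncation its expected content is asymptotically minimax (Theorem \ref{thm-opt}). Under unknown censoring, an exact CR carries no information (Theorem \ref{thm-imp}). Guaranteed coverage is still available there with no first-order increase in length, even with delayed entry (Theorems \ref{thm-ltrc} and \ref{thm-len}).

The coverage statements hold at every sample size, but the statements about content are asymptotic. We have not studied small-sample content by simulation, and the choice $b=\lfloor n^{3/4}\rfloor$ has not been optimized. With very narrow windows the scan yields few outputs, so $\Gamma^*$ may need a large sample before it approaches its limiting content. Data that are both doubly truncated and censored are covered by neither construction.

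\end{document}
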